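# Exact inactivity thresholds for criticality-anchored trust-region radius updates, and rules that need none

Claude

*Autonomous unpublished manuscript*

## Abstract

Rieussec and Bastin showed that the DFO-like and capped gradient-scaled radius rules have square-summable radii when the model Hessians are bounded, but release the trust-region constraint only under a side condition on their parameters $\zeta$ and $\bar\mu$. Their sufficient and necessary conditions differ by a constant factor, and they ask for a growing cap that removes the condition while keeping a vanishing radius.

We first determine the thresholds. Let $\lambda$ be the smallest Hessian eigenvalue at the limit and $\gamma_2$ the contraction factor. The constraint is eventually inactive if $\zeta\lambda>1-\gamma_2$, respectively $\bar\mu\lambda>1$. This holds for exact steps and, with convergent model Hessians, for truncated conjugate-gradient and dogleg steps. Both constants are optimal at every nondegenerate minimiser of every $C^2$ function, in any dimension.

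We then show that no growing cap prescribed as a function of the iteration count answers the question, and that a cap computed from past decreases of the objective does. With it, both rules keep their summability and converge superlinearly for every parameter value. On quadratics the modified gradient-scaled rule reaches the Newton step in $O(1/(\bar\mu\lambda))$ iterations, the best order compatible with its bound on the radii.

**Keywords** Unconstrained optimisation · Trust-region methods · Radius update rules · Conjugate gradients · Superlinear convergence

## 1 Introduction

A trust-region method for $\min_{x\in\mathbb R^p}f(x)$ minimises a quadratic model over a ball of radius $\Delta_k$. Two demands on this radius compete. Derivative-free and stochastic methods use it to set the accuracy of the model, and want it to vanish on every run. Fast local convergence wants it large enough for the ball eventually to contain the Newton step.

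**The side-condition problem.** Rieussec and Bastin [2] study this conflict for two rules tied to the gradient $g_k$. The rule R-DFO contracts the radius by $\gamma_2$ when $\Delta_k>\zeta\|g_k\|$. The capped rule R-grad takes $\Delta_k=\mu_k\|g_k\|$ with $\mu_k\le\bar\mu$. Both satisfy $\sum_k\Delta_k^2/M_k<\infty$, where $M_k$ bounds the model Hessians.

Let $\lambda>0$ be the smallest Hessian eigenvalue at the limit. With their best constant, the inactivity results of [2, Thm. 7.5, Prop. 7.7, Cor. 7.12, Rem. 5] require $\zeta\lambda>2$ or $\bar\mu\lambda>2$. A one-dimensional example [2, Thms. 7.15, 7.16] shows failure when $\bar\mu\lambda<1$ or $\zeta\lambda<1/\Gamma$, where
$$\Gamma=1+\frac{\gamma_3}{1-\gamma_2}$$
and $\gamma_3$ is the expansion factor. For $\gamma_2=\frac12$ and $\gamma_3=2$, the range $0.2\le\zeta\lambda\le2$ is undecided. The conclusion of [2] asks about this gap and about the cost of running below the threshold. Its principal open problem is to construct a growing cap that gives both a vanishing radius and unconditional inactivity.

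**Contributions and outline.** Section 3 proves that a boundary step reduces the gradient, in a suitable norm, by a factor essentially at most $1-\lambda\Delta_k/\|g_k\|$.

Section 4 uses this to sharpen the inactivity theorem. Theorem 7.5 of [2] forbids any contraction of the radius while the constraint binds. Theorem 4.3 allows a relative contraction of $b\Delta_k/\|g_k\|$ for any $b<\lambda$, and $b=\lambda$ is inadmissible. The thresholds of Table 1 follow. Theorem 4.6 shows that they are optimal at every nondegenerate minimiser. Below its threshold, R-grad has worst-case linear rate exactly $1-\bar\mu\lambda$.

Section 5 settles the open problem. Caps scheduled in advance fail (Theorem 5.1). A modification with no new parameter removes the side condition from both rules under the hypotheses of [2] (Theorem 5.2). For R-grad, the time it takes to do so on quadratics is of optimal order (Theorem 5.3).

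| Rule | Failure in [2], $p=1$ | Inactivity in [2] | This paper, any $p$ |
|---|---|---|---|
| R-DFO | $\zeta\lambda<1/\Gamma$ | $\zeta\lambda>2$ | threshold $\zeta\lambda=1-\gamma_2$ |
| R-grad, capped | $\bar\mu\lambda<1$ | $\bar\mu\lambda>2$ | threshold $\bar\mu\lambda=1$ |
| R-DFO⁺, R-grad⁺ | | | no side condition |

*Table 1. Conditions for eventual inactivity. The two thresholds use the solver condition C.Bd below. The last row does not.*

**What is new here.** The new statements are the contraction estimate for conjugate-gradient steps, the sharp inactivity theorem and its converse, and the results of Section 5. Lemma 2.1 and the persistence step of Theorem 4.3 are known and are included for completeness. In dimension one, $1/\lambda$ is identified as the threshold for R-grad in [2, 3]. The number $(1-\gamma_2)/\lambda$ appears in [2, §7.6] as a repelling fixed point of the scalar recursion for $\Delta_k/\|g_k\|$, and our failing runs are built around it.

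**Relation to existing work.** The gradient-scaled rule is due to Fan and Yuan [4]. Without a cap it needs no side condition, but its radius need not vanish [2, §3.3]. Radii proportional to $\|g_k\|^\alpha$ are discussed in [5]. For $\alpha<1$, however, the Cauchy decrease controls $\sum_k\Delta_k^{1+1/\alpha}$ rather than $\sum_k\Delta_k^2$. Square-summability under the DFO-like test goes back to [6], and our proof uses the partition of iterations found in [2, 6].

Exact minimisation over balls is studied for convex functions in [7, 8], where non-summable radii are shown to force termination. That observation is close to our argument for R-DFO⁺. The proof of Lemma 3.1 uses Nemirovskii's device of splitting the spectrum at the first zero of the residual polynomial [9]; see [10] for its extension to interpolated iterates.

## 2 Background and standing assumptions

### 2.1 The method and the two rules

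Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $m_k(s)=f_k+g_k^\top s+\frac12s^\top H_ks$ with $H_k$ symmetric. The step satisfies $\|s_k\|\le\Delta_k$ and, for a fixed $\kappa\in(0,1)$, the Cauchy decrease condition
$$m_k(0)-m_k(s_k)\ge\frac\kappa2\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{\|H_k\|}\Big\}.\tag{2.1}$$
Let $\rho_k=(f_k-f(x_k+s_k))/(m_k(0)-m_k(s_k))$. Then $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta$, and $x_{k+1}=x_k$ otherwise. The constants satisfy $0<\eta\le\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$.

Iteration $k$ is *active* if $\|s_k\|=\Delta_k$, and *inactive* otherwise. We put $\theta_k=\Delta_k/\|g_k\|$. Except in Section 5.3, runs are infinite and $g_k\ne0$. The *exact method* takes $H_k=\nabla^2f(x_k)$ and minimises $m_k$ over the ball.

**Update R-DFO.** For a parameter $\zeta>0$,
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k<\eta_1,\\ \{\gamma_2\Delta_k\},&\rho_k\ge\eta_1,\ \Delta_k>\zeta\|g_k\|,\\ [\Delta_k,\gamma_3\Delta_k],&\text{otherwise.}\end{cases}$$

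**Update R-grad.** Here $\Delta_k=\mu_k\|g_k\|$, $0<\mu_0\le\bar\mu$ and $\mu_{k+1}=\min\{\hat\mu_{k+1},\bar\mu\}$, where
$$\hat\mu_{k+1}\in\begin{cases}[\gamma_1\mu_k,\gamma_2\mu_k],&\rho_k<\eta_1,\\ [\gamma_2\mu_k,\mu_k),&\eta_1\le\rho_k<\eta_2,\\ \{\gamma_3\mu_k\},&\rho_k\ge\eta_2,\ \|s_k\|>\frac12\Delta_k,\\ \{\mu_k\},&\text{otherwise.}\end{cases}$$

### 2.2 Global and local assumptions

The next two assumptions are drawn from Sections 3 and 7 of [2], respectively.

**Assumption Glob.** The function $f$ is bounded below by $f_{\rm low}$, and $\nabla f$ is Lipschitz with constant $L>0$. We set $M_k=L+\max_{j\le k}\|H_j\|$.

**Assumption Loc.**

- The iterates converge to a critical point $x^*$ near which $f$ is $C^2$, and $A=\nabla^2f(x^*)$ has smallest eigenvalue $\lambda>0$.
- The models satisfy $\|H_k\|\le\kappa_{\rm umh}$ and the Dennis–Moré condition $(H_k-A)s_k=o(\|s_k\|)$.
- At inactive iterations, $\|g_k+H_ks_k\|\le\xi_k\|g_k\|$ with $\xi_k\to0$.

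**Lemma 2.1** (after [2, 11, 12]). *Under Loc, for any radius rule:*

1. *$\|s_k\|\le(2/\lambda+o(1))\|g_k\|$ and $\rho_k\to1$;*
2. *$g_{k+1}=g_k+H_ks_k+o(\|s_k\|)$;*
3. *$\sum_k\|s_k\|<\infty$;*
4. *along the inactive iterations, $\|s_{k+1}\|=o(\|s_k\|)$ and $\|g_{k+1}\|=o(\|g_k\|)$.*

The proof is in Appendix A. Since $\|g_k\|$ and $\|x_k-x^*\|$ are comparable, part 4 shows that eventual inactivity implies Q-superlinear convergence.

### 2.3 A condition on boundary steps

On the boundary, Loc asks nothing of the solver beyond (2.1). The exact thresholds need more, as Remark 2 will show.

**Condition C.Bd** (boundary steps). One of the following holds.

- (a) There are $\sigma_k\ge0$ with $(H_k+\sigma_kI)s_k+g_k=o(\|s_k\|)$ along the active iterations.
- (b) $H_k\to A$, and at every large active $k$ the step lies in the convex hull of the conjugate-gradient iterates $z_0=0,z_1,\dots$ for $H_kz=-g_k$.

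Exact subproblem solutions satisfy (a), with no further requirement on $H_k$. When $H_k\to A$, the Steihaug–Toint method [12] satisfies (b). So does the dogleg method, whose path has vertices $0$, $z_1$ and the last iterate $-H_k^{-1}g_k$.

## 3 Contraction of the gradient on boundary steps

A conjugate-gradient step can increase the Euclidean norm of the gradient. A norm that gives more weight to the small eigenvalues behaves better.

**Lemma 3.1.** *Let $H\succ0$ have smallest eigenvalue $a$, let $g\ne0$, and let $z=z_i$, $i\ge1$, be a conjugate-gradient iterate for $Hz=-g$. Then $\|z\|\ge\|g\|/\|H\|$, and for every integer $n\ge1$,*
$$\|H^{-n}(g+Hz)\|\le\Big(1-a\frac{\|z\|}{\|g\|}+\frac1{4n}\Big)\|H^{-n}g\|.$$

*Proof.* Let the columns of $V$ be an orthonormal basis of $\mathcal K=\operatorname{span}\{g,\dots,H^{i-1}g\}$. Let $\vartheta=\vartheta_1\le\dots\le\vartheta_i$ be the eigenvalues of $V^\top HV$, which lie in $[a,\|H\|]$. We use the standard description of the iterate [13]:
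$$z=-V(V^\top HV)^{-1}V^\top g,\qquad g+Hz=\pi(H)g\perp\mathcal K,\qquad \pi(t)=\prod_{j=1}^i\Big(1-\frac t{\vartheta_j}\Big).$$
The first formula gives $\|g\|/\|H\|\le\|z\|\le\|g\|/\vartheta$. Hence $c:=1-a/\vartheta$ satisfies $0\le c\le1-a\|z\|/\|g\|$.

For each eigenvalue $t$ of $H$, let $w_t$ be the squared norm of the component of $g$ in its eigenspace. The polynomial $\pi(t)/(t-\vartheta)$ has degree $i-1$, so orthogonality gives
$$\sum_{t>\vartheta}\frac{\pi(t)^2}{t-\vartheta}w_t=\sum_{t<\vartheta}\frac{\pi(t)^2}{\vartheta-t}w_t.\tag{3.1}$$
For $a\le t<\vartheta$ we have $0\le\pi(t)\le1-t/\vartheta\le c$, and thus $\pi(t)^2/(\vartheta-t)\le c/\vartheta$. For $t>\vartheta$, Bernoulli's inequality gives $(t/\vartheta)^{2n}\ge2n(t-\vartheta)/\vartheta$. With (3.1),
$$\sum_{t>\vartheta}t^{-2n}\pi(t)^2w_t\le\frac{\vartheta^{1-2n}}{2n}\sum_{t<\vartheta}\frac{\pi(t)^2}{\vartheta-t}w_t\le\frac c{2n}\sum_{t<\vartheta}\vartheta^{-2n}w_t\le\frac c{2n}\|H^{-n}g\|^2.$$
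The terms with $t\le\vartheta$ contribute at most $c^2\|H^{-n}g\|^2$. Since $c^2+c/(2n)\le(c+1/(4n))^2$, the result follows. ∎

**Proposition 3.2.** *Assume Loc and C.Bd. For each $\ell\in(0,\lambda)$ there is a norm $|\cdot|$ on $\mathbb R^p$ such that, at every large active $k$,*
$$|g_{k+1}|\le(1-\ell\theta_k)|g_k|.\tag{3.2}$$
*In particular $\ell\theta_k<1$ at these iterations.*

*Proof.* In case (a), Loc and Lemma 2.1(2) give
$$g_k=-(A+\sigma_kI)s_k+o(\Delta_k),\qquad g_{k+1}=-\sigma_ks_k+o(\Delta_k).$$
Thus $\|g_k\|-\|g_{k+1}\|\ge(\lambda-o(1))\Delta_k$, and the Euclidean norm works.

In case (b), fix $\ell<\ell_1<\ell_2<\lambda$. Choose $n$ with $1/(2n)\le(\ell_2-\ell_1)/\kappa_{\rm umh}$, and put $|v|=\|A^{-n}v\|$. Since $H_k\to A$, eventually $H_k\succeq\ell_2I$, and $\|H_k^{-n}v\|/|v|\to1$ uniformly in $v\ne0$. By Lemma 3.1, for large $k$ every iterate $z=z_i$ with $i\ge1$ satisfies
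$$|g_k+H_kz|\le\Big(1-\ell_2\frac{\|z\|}{\|g_k\|}+\frac1{2n}\Big)|g_k|\le\Big(1-\ell_1\frac{\|z\|}{\|g_k\|}\Big)|g_k|.$$
The second inequality uses $\|z\|/\|g_k\|\ge1/\kappa_{\rm umh}$.

The inequality between the outer terms also holds at $z=0$. Its left side is convex in $z$ and its right side is concave, so it holds on the convex hull, and in particular at $s_k$. The remainder in Lemma 2.1(2) is $o(\theta_k|g_k|)$, and is absorbed on replacing $\ell_1$ by $\ell$. ∎

## 4 Inactivity of the trust-region constraint: exact thresholds

### 4.1 How much contraction a rule may apply

**Property 4.1** (limited contraction while active). There is $b\in[0,\lambda)$ such that $\Delta_{k+1}\ge(1-b\theta_k)\Delta_k$ at every large active $k$.

**Property 4.2** (radius comparable to the last step). There is $c>0$ such that $\Delta_{k+1}\ge c\|s_k\|$ at every large inactive $k$.

The two properties of [2, Thm. 7.5] give these with $b=0$ and $c=\gamma_1$.

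**Theorem 4.3.** *Assume Loc and C.Bd. If the radii satisfy Properties 4.1 and 4.2, then every large iteration is inactive and $x_k\to x^*$ Q-superlinearly.*

*Proof.* *Step 1: infinitely many iterations are inactive.* Suppose every large iteration is active. Take $\ell\in(b,\lambda)$ and the norm of Proposition 3.2, with $|v|\ge c_0\|v\|$ for some $c_0>0$. Put $u_k=|g_k|/\Delta_k$. For large $k$ we have $0<1-\ell\theta_k<1-b\theta_k\le1$, and therefore
$$u_{k+1}\le\frac{1-\ell\theta_k}{1-b\theta_k}u_k\le u_k-(\ell-b)\theta_ku_k\le u_k-(\ell-b)c_0.$$
This contradicts $u_k>0$.

*Step 2: persistence.* If $k$ is large and inactive, Lemma 2.1(4) and Property 4.2 give $\|s_{k+1}\|<c\|s_k\|\le\Delta_{k+1}$. So $k+1$ is inactive too. ∎

**Corollary 4.4.** *Assume Loc and C.Bd.*

1. *Under R-DFO with $\zeta\lambda>1-\gamma_2$, every large iteration is inactive, whatever is selected on the expansion branch.*
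2. *Under R-grad with $\bar\mu\lambda>1$, every large iteration is inactive.*
3. *Under R-grad with $\bar\mu\lambda\le1$, we have $\limsup_k\|x_k-x^*\|^{1/k}\le1-\bar\mu\lambda$.*

*Proof.* Eventually $\rho_k\ge\eta_2$. For part 1, take $b=(1-\gamma_2)/\zeta<\lambda$. The radius then decreases only when $\theta_k>\zeta$, and it does so by the factor $\gamma_2=1-b\zeta>1-b\theta_k$. This is Property 4.1. Property 4.2 holds with $c=\gamma_2$.

For R-grad we may suppose that infinitely many iterations are active, since otherwise both conclusions hold. The multiplier is eventually non-decreasing, and each large active iteration multiplies it by $\gamma_3$ up to the cap. Hence $\theta_k=\bar\mu$ for large $k$. Proposition 3.2 gives $\ell\bar\mu<1$ for every $\ell<\lambda$, which proves part 2.

Moreover, $|g_{k+1}|\le(1-\ell\bar\mu)|g_k|$ for all large $k$. This is (3.2) at active iterations and follows from Lemma 2.1(4) at the others. Taking $k$-th roots and letting $\ell\uparrow\lambda$ proves part 3. ∎

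**Remark 1.** Theorem 4.3 fails for $b=\lambda$. On $f(x)=\frac12\lambda x^2$, the exact method with R-grad and $\mu_0=\bar\mu<1/\lambda$ is always active and has $\Delta_{k+1}=(1-\lambda\theta_k)\Delta_k$.

**Remark 2.** Some restriction on boundary steps is necessary. On the same function, the overshooting step $s_k=-tx_k$ with $\Delta_k=t|x_k|$ and $1<t<2$ satisfies (2.1) with $\kappa=t(2-t)$. It gives an always active run of R-grad with $\bar\mu\lambda=t$. For $t=1+\gamma_2$, it gives one of R-DFO whenever $\zeta\lambda<1+\gamma_2$.

### 4.2 Necessity at every nondegenerate minimiser

In this subsection $f$ is any function that is $C^2$ near a critical point $x^*$ with $A\succ0$, and we use the exact method. Let $P$ be the orthogonal projector onto $\ker(A-\lambda I)$. Put $Q=I-P$ and $\beta(g)=\|Qg\|/\|Pg\|$. Fix an open ball $B$ about $x^*$ on which $\nabla^2f\succeq\frac\lambda2I$, and set
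$$\mathcal C=\{x\in B:\ 0<\|\nabla f(x)\|<r,\ \ \beta(\nabla f(x))<\beta_0\}.$$
This set is open, and it is non-empty because $\nabla f$ is a local diffeomorphism. It lies within $2r/\lambda$ of $x^*$.

**Lemma 4.5.** *Let $T=[t_-,t_+]\subset(0,1)$ and $0<\delta<t_-$. There is $\beta_0>0$ such that the following holds for all small $r$. For $x\in\mathcal C$, $g=\nabla f(x)$ and $t\in T$, the step $s$ with radius $t\|g\|/\lambda$ is active, has $\rho\ge\eta_2$, and satisfies*
$$x+s\in\mathcal C,\qquad\left|\frac{\|\nabla f(x+s)\|}{\|g\|}-(1-t)\right|<\delta.\tag{4.1}$$
*Along any infinite succession of such steps, the difference in (4.1) tends to zero.*

*Proof.* Write $H=\nabla^2f(x)$ and $g_+=\nabla f(x+s)$. For small $r$ we have $x+s\in B$. Below, $\varepsilon$ denotes quantities that tend to zero with $\|g\|+\beta(g)$, and $o(\cdot)$ refers to $\|g\|\to0$ alone. Both are uniform in $t\in T$ and $\beta(g)\le1$.

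Uniformly in $\sigma\ge0$,
$$\|(\lambda+\sigma)(H+\sigma I)^{-1}g-g\|\le\frac2\lambda\|(H-\lambda I)g\|=\varepsilon\|g\|.\tag{4.2}$$
With $\sigma=0$, this shows that the Newton step has length $(1+\varepsilon)\|g\|/\lambda$, which exceeds the radius. So the step is active, and $s=-(H+\sigma I)^{-1}g$ for some $\sigma>0$. By (4.2) again,
$$c:=\frac\sigma{\lambda+\sigma}=1-t+\varepsilon.$$
In particular, $\sigma$ stays in a fixed compact subset of $(0,\infty)$. The model decrease is at least $\frac12s^\top Hs\ge\frac\lambda4\|s\|^2$, so $\rho=1+o(1)$.

Taylor's theorem gives $g_+=\sigma(A+\sigma I)^{-1}g+o(\|g\|)$. Since $\sigma$ is bounded and the other eigenvalues of $A$ exceed $\lambda$, there is a constant $q\in(0,1)$ with
$$\|Pg_+\|=c\|Pg\|+o(\|g\|),\qquad\|Qg_+\|\le qc\|Qg\|+o(\|g\|).$$
Consequently
$$\|g_+\|/\|g\|=1-t+\varepsilon,\qquad\beta(g_+)\le q\beta(g)+o(1).\tag{4.3}$$
Choose $\beta_0$ and $r$ small enough that these estimates apply and $|\varepsilon|<\delta$ in (4.3). Then reduce $r$ until the last term of (4.3) is below $(1-q)\beta_0$. Since $\|g_+\|\le(1-t_-+\delta)\|g\|$, this gives (4.1).

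Along a succession of steps, $\|g_k\|\to0$. The second relation of (4.3) then gives $\beta(g_k)\to0$, and the first gives the final claim. ∎

**Theorem 4.6.** *Each of the following holds for all $x_0$ in a non-empty open set, which may be taken inside any neighbourhood of $x^*$.*

1. *If $\zeta\lambda<1-\gamma_2$, there is $\Delta_0$ for which R-DFO is active at every iteration and $\|x_k-x^*\|=\Theta(\gamma_2^k)$.*
2. *If $\bar\mu\lambda<1$, then R-grad with $\mu_0=\bar\mu$ is active at every iteration, $x_k\to x^*$, and $\|g_{k+1}\|/\|g_k\|\to1-\bar\mu\lambda$.*

*Proof.* Part 2 is Lemma 4.5 with $T=\{\bar\mu\lambda\}$, since the multiplier stays at its cap.

For part 1, choose $\zeta\lambda<t_-<1-\gamma_2<t_+<1$ and
$$0<\delta<\min\{t_-,\ 1-\gamma_2-t_-,\ t_+-1+\gamma_2\}.$$
Fix $x_0\in\mathcal C$. For $t_0\in T$, take exact steps with the prescribed radii $\Delta_k=\gamma_2^kt_0\|g_0\|/\lambda$, and put $t_k=\lambda\theta_k$. As long as $t_0,\dots,t_k\in T$, the lemma applies, and
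$$t_{k+1}=\gamma_2t_k\|g_k\|/\|g_{k+1}\|$$
is a continuous function of $t_0$. By (4.1), $t_k=t_-$ implies $t_{k+1}<t_-$, and $t_k=t_+$ implies $t_{k+1}>t_+$.

We construct nested compact intervals $J_k$ of values of $t_0$, with $J_0=T$, such that $t_k$ maps $J_k$ onto $T$. Given $J_k$, the continuous function $t_{k+1}$ takes on it a value below $t_-$ and a value above $t_+$. It therefore maps some compact subinterval $J_{k+1}$ onto $T$.

Take $t_0\in\bigcap_kJ_k$. Every step is then active, with $\rho_k\ge\eta_2$ and $\theta_k\ge t_-/\lambda>\zeta$. The prescribed radii are thus those of R-DFO. Finally, $\|g_k\|=\lambda\Delta_k/t_k=\Theta(\gamma_2^k)$. ∎

These runs satisfy Loc and C.Bd(a). Hence both thresholds in Corollary 4.4 are optimal, and so is the rate in its part 3.

### 4.3 The constant $1/\Gamma$ in dimension one

Theorem 4.6(1) selects $\Delta_0$ with care. In contrast, for $\zeta\lambda<1/\Gamma$ and small $\Delta_0$, the argument of [2, Thm. 7.16] traps a whole interval of starting points. That constant is sharp for this stronger kind of failure.

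**Proposition 4.7.** *In the setting of Section 4.2, let $p=1$ and $\zeta\lambda>1/\Gamma$, and let R-DFO always select $\gamma_3\Delta_k$ on its expansion branch. There is a neighbourhood of $x^*$ in which, for each $\Delta_0$, the starting points of infinite, always active runs form a Lebesgue null set.*

*Proof.* Take $x^*=0$ and $1/(\zeta\lambda)<U<\Gamma$. Choose $r$ so that, for $0<|x|<r$:

- $\zeta U|f'(x)|\ge|x|$;
- every exact step has $\rho\ge\eta_1$;
- the Newton step points towards $0$ and has length at most $(1+\gamma_2/2)|x|$.

By symmetry it suffices to treat the set $E$ of such starting points in $(0,r)$.

If an active step crosses $0$, the next Newton step has length at most $\gamma_2\Delta_k/2<\Delta_{k+1}$, and the next iteration is inactive. So a run from $E$ has $x_{k+1}=x_k-\Delta_k>0$, and $x_k\ge\sum_{j\ge k}\Delta_j$. Since $\Delta_{j+1}\ge\gamma_2\Delta_j$ always, this bound and the contraction test give
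$$x_k\ge\Gamma\Delta_k\ \text{ at an expansion},\qquad x_k<U\Delta_k\ \text{ at a contraction}.\tag{4.4}$$
As $\Delta_k\to0$, there are infinitely many contractions. Hence $x_k\to0$ and $x_0=\sum_k\Delta_k$. Distinct points of $E$ therefore have distinct sequences of branches.

Let $x<y$ lie in $E$. Let $k$ be the first iteration at which their branches differ, and put $S=\sum_{j<k}\Delta_j$. By (4.4),
$$S<x<S+U\Delta_k<S+\Gamma\Delta_k\le y.$$
By (4.4) and induction, every point of $E$ between $x$ and $y$ takes the same branches before iteration $k$. So $E$ misses $[S+U\Delta_k,S+\Gamma\Delta_k)$. This gap fills a fraction $1-U/\Gamma$ of $(x,x+\Gamma\Delta_k)$, and $\Delta_k\le(y-x)/(\Gamma-U)$.

If $E$ accumulates at $x$ from the right, such gaps occur at arbitrarily small scales. Otherwise $E$ misses an interval immediately to the right of $x$. In neither case is $x$ a density point of $E$, so $E$ is null by the Lebesgue density theorem. ∎

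## 5 Removing the side conditions

### 5.1 Caps scheduled in advance

Consider R-grad with a varying cap, so that $\mu_0\le\bar\mu_0$ and $\mu_{k+1}=\min\{\hat\mu_{k+1},\bar\mu_{k+1}\}$.

**Theorem 5.1.** *Fix $\mu_0$ and a non-decreasing sequence $\{\bar\mu_k\}$, and use the exact method.*

1. *If the sequence is bounded, there is a strictly convex quadratic on which every iteration is active.*
2. *If it is unbounded, there is $f\in C^\infty(\mathbb R)$, bounded below and with bounded $f''$, on which the run from $x_0=0$ has $\limsup_k\Delta_k=\infty$.*

*Proof.* For part 1, take $f(x)=\frac12\lambda x^2$ with $\lambda\sup_k\bar\mu_k<1$.

For part 2, define $\mu_{k+1}=\min\{\gamma_3\mu_k,\bar\mu_{k+1}\}$. This sequence is non-decreasing and unbounded. Choose $0=k_0<k_1<\cdots$ with $\mu_{k_j}\ge8^j$ for $j\ge1$. Put
$$a_0=1/\mu_0,\qquad a_k=2^{\,j+k-k_j}/\mu_{k_j}\quad(k_{j-1}<k\le k_j).$$
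Then
$$a_{k+1}\le2a_k,\qquad\mu_{k_j}a_{k_j}=2^j,\qquad\sum_{k\ge1}\mu_ka_k^2\le\frac43\sum_{j\ge1}\frac{4^j}{\mu_{k_j}}<\infty.$$
Set $x_{k+1}=x_k+\mu_ka_k$, so that $x_k\to\infty$.

Let $\psi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$, with $\int_0^1\psi\le1-\eta_2$. Define $f'=-a_0$ on $(-\infty,0]$ and
$$f'(x_k+u\mu_ka_k)=-a_k-(a_{k+1}-a_k)\psi(u),\qquad0\le u\le1.$$
The function $f$ is smooth and decreasing. Its total decrease on $[0,\infty)$ is at most $2\sum_k\mu_ka_k^2$, so it is bounded below. Since $|a_{k+1}-a_k|\le a_k$, we have $|f''|\le\max|\psi'|/\mu_0$.

The model at $x_k$ is linear. With radius $\mu_ka_k$ the step is active, lands at $x_{k+1}$, and has
$$\rho_k=1+\Big(\frac{a_{k+1}}{a_k}-1\Big)\int_0^1\psi\ge\eta_2.$$
By induction the method generates exactly these iterates and multipliers, and $\Delta_{k_j}=2^j$. ∎

### 5.2 A cap computed from past decreases

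A successful cap must therefore depend on the run. Let $\nu$ stand for $\zeta$ or $\bar\mu$, according to the rule. With $d_k=f_k-f_{k+1}\ge0$, put
$$e_0=0,\qquad e_k=\frac1k\sum_{j<k}\sqrt{\nu d_j},\qquad R_k=\max\{\nu\|g_k\|,e_k\}.$$

**Update R-DFO⁺.** Apply R-DFO with the test $\Delta_k>R_k$ in place of $\Delta_k>\zeta\|g_k\|$.

**Update R-grad⁺.** Apply R-grad with the varying cap $\bar\mu_k=R_k/\|g_k\|$.

The change costs one running sum and no evaluations. After the first accepted step, $ke_k$ is bounded away from zero. On the other hand, Hardy's inequality [14, Thm. 326] states that $\sum_{k\ge1}(k^{-1}\sum_{j<k}b_j)^2\le4\sum_jb_j^2$ for $b_j\ge0$. Under Glob it gives
$$\sum_ke_k^2\le4\nu(f_0-f_{\rm low}).\tag{5.1}$$
Thus $\{e_k\}$ is square-summable without being summable, like a sequence of Robbins–Monro step sizes.

**Theorem 5.2.** *Use R-DFO⁺ or R-grad⁺ with any $\nu>0$.*

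1. *Under Glob,*
$$\sum_k\frac{\Delta_k^2}{1+\nu M_k}\le C\big(\Delta_0^2+\nu(f_0-f_{\rm low})\big),\tag{5.2}$$
*where $C$ depends only on $\gamma_2,\gamma_3,\eta,\kappa$ and an upper bound for $\nu L$. In particular, $\sum_k\Delta_k^2/M_k<\infty$.*
2. *Under Glob with bounded model Hessians, $\sum_k\Delta_k^2<\infty$ and $\|g_k\|\to0$. An iterate with $\|g_k\|\le\epsilon$ is reached in $O(\epsilon^{-2})$ iterations.*
3. *Under Loc, every large iteration is inactive and $x_k\to x^*$ Q-superlinearly.*

*Proof.* *Part 1.* Put $y_k=\Delta_k^2/(1+\nu M_k)$ and $\bar\gamma=\gamma_3+\nu L$, and let
$$\mathcal A=\{k:\rho_k\ge\eta,\ \Delta_k\le R_k\}.$$

For $k\notin\mathcal A$ we have $\Delta_{k+1}\le\gamma_2\Delta_k$. This is immediate for R-DFO⁺. For R-grad⁺ the bound $\Delta_k\le R_k$ always holds, so the step is rejected, $g_{k+1}=g_k$ and $\mu_{k+1}\le\gamma_2\mu_k$.

For $k\in\mathcal A$ we have $\Delta_{k+1}\le\max\{\bar\gamma\Delta_k,e_{k+1}\}$. This is again immediate for R-DFO⁺. For R-grad⁺ it follows from $\|g_{k+1}\|\le\|g_k\|+L\Delta_k$ and
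$$\Delta_{k+1}\le\max\big\{\min\{\gamma_3\mu_k,\nu\}\|g_{k+1}\|,\ e_{k+1}\big\}.$$

Also, for $k\in\mathcal A$, either $\Delta_k\le e_k$ or $\|g_k\|\ge\Delta_k/\nu$. In the second case (2.1) gives $d_k\ge\eta\kappa y_k/(2\nu)$. Since $M_k$ is non-decreasing, every $k$ therefore satisfies
$$y_{k+1}\le\gamma_2^2y_k+\bar\gamma^2\Big(e_k^2+\frac{2\nu}{\eta\kappa}d_k\Big)+e_{k+1}^2.$$
Summing over $k<n$ and using (5.1),
$$(1-\gamma_2^2)\sum_{k\le n}y_k\le\Delta_0^2+\Big(4\bar\gamma^2+4+\frac{2\bar\gamma^2}{\eta\kappa}\Big)\nu(f_0-f_{\rm low}).$$
This proves (5.2). The last claim follows from $1+\nu M_k\le(\nu+1/L)M_k$.

*Part 2.* We verify the lower bound on the radius used in [1]. The model error at $s_k$ is at most $\frac12M_k\Delta_k^2$. With $c_1=\kappa(1-\eta_2)$, condition (2.1) then shows that $\theta_k\le c_1/M_k$ implies $\rho_k\ge\eta_2$. The two rules thus satisfy, respectively,
$$\Delta_{k+1}\ge\min\Big\{\Delta_k,\frac{\gamma_1c_1\|g_k\|}{M_k},\gamma_2\nu\|g_k\|\Big\},\qquad\mu_{k+1}\ge\min\Big\{\mu_k,\frac{\gamma_1c_1}{M_k},\nu\Big\}.$$
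In both cases induction gives
$$\Delta_k\ge\frac{\min\{\theta_0M_0,\gamma_1c_1,\gamma_2\nu M_0\}}{M_k}\min_{j\le k}\|g_j\|.$$
When $M_k$ is bounded, (5.2) gives $\sum_k\Delta_k^2<\infty$, and hence $\sum_k\min_{j\le k}\|g_j\|^2<\infty$. The complexity bound and $\liminf_k\|g_k\|=0$ follow.

Fix $\epsilon>0$. Since $\Delta_k\to0$, every large accepted iteration with $\|g_k\|\ge\epsilon$ has $d_k\ge\frac12\eta\kappa\epsilon\|s_k\|$. The iterations with $\|g_k\|\ge\epsilon$ therefore cover a finite total distance. Each passage of $\|g_k\|$ from above $2\epsilon$ to below $\epsilon$ uses at least $\epsilon/L$ of that distance. There are thus finitely many such passages, and $\limsup_k\|g_k\|\le2\epsilon$.

*Part 3.* For large $k$ we have $\rho_k\ge\eta_2$ and $e_k\ge c/k$, for some $c>0$.

Under R-DFO⁺ it follows that $\Delta_{k+1}\ge\min\{\Delta_k,\gamma_2c/k\}$. So $k\Delta_k$ is eventually bounded away from zero, and $\sum_k\Delta_k=\infty$. By Lemma 2.1(3), infinitely many iterations are inactive. Property 4.2 holds with constant $\gamma_2$. Step 2 of Theorem 4.3, which does not use C.Bd, completes the argument.

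Under R-grad⁺ we eventually have $\mu_{k+1}\ge\min\{\mu_k,\nu\}$, so $\inf_k\mu_k>0$. By (2.1) and local strong convexity, there are $c',c''>0$ such that
$$d_k\ge c'\|g_k\|^2\ge c''(f_k-f(x^*))$$
for large $k$. Hence $f_k-f(x^*)$ and $\|g_k\|$ decay at least geometrically, and $\bar\mu_k\ge c/(k\|g_k\|)\to\infty$.

For large $k$, the sequence $\min\{\mu_k,3/\lambda\}$ is then non-decreasing, and each active iteration multiplies it by $\gamma_3$ until it reaches $3/\lambda$. Infinitely many active iterations would force $\mu_k\ge3/\lambda$ for all large $k$. By Lemma 2.1(1) those iterations would all be inactive, a contradiction. ∎

### 5.3 The time needed to reach the Newton step

Parts 2 and 3 would also hold with the simpler choice $e_k=1/k$. The mean of past decreases has the further advantage of adapting to the scale of the problem, which makes the following count independent of the starting point.

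**Theorem 5.3.** *Apply the exact method to a strictly convex quadratic on $\mathbb R^p$ with smallest Hessian eigenvalue $\lambda$. Let $\Delta_0=\nu\|g_0\|$ and $t=\nu\lambda<1$. Let $N$ be the first index with $x_N=x^*$.*

1. *Under R-grad⁺, $\ N\le5/t+\log_{\gamma_3}(1/t)+3$.*
2. *If $p=1$, any radii with $\sum_{k<N}\Delta_k^2\le C'\big(\Delta_0^2+\nu(f_0-f(x^*))\big)$ give $N\ge2/(3C't)$.*

For $p=1$ we have $\nu L=t$ and $\nu M_k=2t$. By (5.2), R-grad⁺ satisfies the hypothesis of part 2 with $C'$ independent of $t$. No rule with such a bound can therefore improve on the order $1/t$.

*Proof.* *Part 1.* Put $G_k=\|g_k\|$ and $t_k=\lambda\mu_k$. Every $\rho_k$ equals $1$, so $t_k\ge t$. For $k\le N-2$ we have $g_{k+1}\ne0$, so the step is active and $g_{k+1}=-\sigma_ks_k$ with $\sigma_k>0$. The computation in case (a) of Proposition 3.2, now without remainders, and convexity give
$$0<G_{k+1}\le(1-t_k)G_k,\qquad d_k\ge-g_{k+1}^\top s_k=G_{k+1}\Delta_k\ge\nu G_{k+1}^2.\tag{5.3}$$

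Let $n=\lceil2/t\rceil$. We may assume $N\ge n+2$, allowing $N=\infty$ for the moment. For $n\le k\le N-2$, (5.3) gives $e_k\ge\nu nG_n/k$, so that
$$\lambda\bar\mu_k\ge w_k:=\frac{tnG_n}{kG_k}.$$
Put $v_k=\min\{t_k,w_k\}$. Then $v_n=t$, and $v_k<1$ by (5.3).

For $n\le k\le N-3$ we have $1/k\le t_k/2$, and hence
$$\frac{w_{k+1}}{w_k}\ge\frac{k}{(k+1)(1-t_k)}\ge\frac{1-t_k/2}{1-t_k}\ge1+\frac{t_k}2.$$
The rule gives $t_{k+1}\ge\min\{\gamma_3t_k,w_{k+1}\}$. Therefore $v_{k+1}\ge v_k\min\{\gamma_3,1+v_k/2\}$, which implies
$$\frac1{v_{k+1}}\le\max\Big\{\frac1{\gamma_3v_k},\ \frac1{v_k}-\frac13\Big\}.$$
The sequence $1/v_k$ starts at $1/t$ and stays above $1$. Each step divides it by at least $\gamma_3$ or lowers it by at least $\frac13$. Thus $N-2-n\le\log_{\gamma_3}(1/t)+3/t$, which gives the bound.

*Part 2.* Let $D=|x_0-x^*|$. Then $\Delta_0=tD$ and $\nu(f_0-f(x^*))=tD^2/2$. If $N$ is finite, the Cauchy–Schwarz inequality gives
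$$D^2\le\Big(\sum_{k<N}\Delta_k\Big)^2\le NC'\Big(t^2+\frac t2\Big)D^2\le\frac32NC'tD^2.\qquad∎$$

## 6 Conclusion

While the constraint binds, each iteration removes at least a fraction close to $\lambda\theta_k$ of the gradient. A radius that loses a uniformly smaller fraction eventually contains the Newton step. This comparison gives the exact thresholds $(1-\gamma_2)/\lambda$ and $1/\lambda$.

Square-summability does not itself force any threshold. Letting the radius reach the mean $e_k$ preserves summability and removes the side condition. On quadratics, a cap chosen too small then costs $O(1/(\bar\mu\lambda))$ iterations before the Newton step is taken.

Three questions remain. We have not decided inactivity at equality in either threshold. Proposition 4.7 is proved only in dimension one. We have also used only the measure $\|g_k\|$, and have not studied the modified rules with the second-order measure of [2].

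## Appendix A. Proof of Lemma 2.1

The model decrease is positive, so
$$\|g_k\|\|s_k\|>\tfrac12s_k^\top H_ks_k\ge\tfrac12(\lambda-o(1))\|s_k\|^2.$$
This is the step bound, and it implies $s_k\to0$. Together with (2.1), $\|s_k\|\le\Delta_k$ and the bound on $H_k$, it gives constants $c,c'>0$ such that, for large $k$,
$$m_k(0)-m_k(s_k)\ge c\|g_k\|\|s_k\|\ge c'\|s_k\|^2.$$
By Taylor's theorem and the Dennis–Moré condition, $f(x_k+s_k)-m_k(s_k)=o(\|s_k\|^2)$. Hence $\rho_k\to1$, which proves part 1. Every step with large index is therefore accepted, and expanding the gradient gives part 2.

For part 3, put $\phi_k=\sqrt{f_k-f(x^*)}$. Local strong convexity gives $\phi_k=O(\|g_k\|)$. For large $k$ and some $c''>0$,
$$\phi_k-\phi_{k+1}\ge\frac{f_k-f_{k+1}}{2\phi_k}\ge c''\|s_k\|,$$
and the sum telescopes.

For part 4, an inactive iteration has $(1-\xi_k)\|g_k\|\le\kappa_{\rm umh}\|s_k\|$. Its residual $g_k+H_ks_k$ is thus $o(\|s_k\|)$, and part 2 gives $\|g_{k+1}\|=o(\|s_k\|)$. Applying the step bound at $k+1$ and at $k$ gives the two claims. ∎
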